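\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}

\title[Ergodicity for neural fields: a short proof]{A short proof of
ergodicity for stochastic neural field equations with dominant decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

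\begin{document}

\begin{abstract}
We give a short proof of the theorem of Otsetova and T\"olle on
well-posedness, invariant measures and exponential ergodicity for the
stochastic Amari equation with Lipschitz coefficients on a weighted
$L^2$-space. Its three parts are derived from one scalar inequality, applied
to the Picard iteration. For semidefinite Hilbert--Schmidt kernels with
dominated antisymmetric part, an invariant measure exists if the decay
outweighs the growth of the coefficients in a nonlocal norm; no stochastic
calculus in that norm is used. If the decay outweighs the Lipschitz constants
of the interaction and the noise, there is a unique, exponentially mixing
invariant measure, whether or not the kernel is semidefinite.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Neural field equations describe the activity of a large population of neurons
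by a function of a continuous space variable. In the model of Amari
\cite{Amari}, the voltage on a piece of cortex $U\subset\R^d$ decays at a rate
$\alpha>0$ and is fed back through an activation function $f:\R\to\R$ and a
connectivity kernel $w:U\times U\to\R$; see \cite{Bressloff} for a survey. With
\[
(Ku)(x):=\int_U w(x,y)u(y)\,dy,\qquad G(u):=K(f\circ u),
\]
its stochastic version reads
\begin{equation}\label{eq:model}
du(t)=\big(-\alpha u(t)+G(u(t))\big)\,dt+B(u(t))\,dW(t),\qquad u(0)=\xi .
\end{equation}
The state space is $H:=L^2(U,\rho)$ for a locally integrable weight $\rho>0$
a.e. The process $W$ is a cylindrical Wiener process in a separable Hilbert
space $V$, defined on a stochastic basis $(\Omega,\Fcal,\{\Fcal_t\},\P)$ with
the usual conditions, and $B$ maps $H$ into the Hilbert--Schmidt operators
$L_2(V,H)$. We write $u(t;\xi)$ for the solution.

Solutions to such equations were constructed by Kuehn and Riedler \cite{KR} and
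by Faugeras and Inglis \cite{FI}. Kuehn and T\"olle \cite{KT} found a gradient
structure in a nonlocal Hilbert space $H_1\subset H$ built from $K$. Using this
space, Otsetova and T\"olle \cite[Theorem 1.2]{OT} obtained invariant measures
and exponential ergodicity. We reprove their theorem in the following form. The
assumptions are stated in Section \ref{sec:2} and numbered as in \cite{OT}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{assu:space} and \ref{assu:noise} hold.
\begin{enumerate}
\item For every $T>0$ and every initial datum in $H$, equation
\eqref{eq:model} has a unique continuous adapted strong solution on $[0,T]$.
The solutions define a Markovian Feller semigroup $\{P_t\}_{t\ge0}$ on $H$.
\item If Assumptions \ref{assu:hat} and \ref{assu:inv} hold, then $\{P_t\}$ has
an invariant probability measure.
\item If Assumption \ref{assu:ergo} holds, that is, if
$\|K\|_{L(H)}\Lip(f)+\frac12C_B<\alpha$, then $\{P_t\}$ has exactly one
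invariant probability measure, and it is exponentially ergodic and
exponentially mixing.
\end{enumerate}
\end{theorem}

The three parts are proved in Theorems \ref{thm:well}, \ref{thm:existence} and
\ref{thm:uniqueness}. They contain \cite[Theorem 1.2]{OT} and need less. Our
Assumption \ref{assu:inv} omits the Lipschitz continuity of $B$ in $H_1$ and the
restriction on $f(0)$. Part (iii) omits Assumptions \ref{assu:hat} and
\ref{assu:inv}, so that under Assumption \ref{assu:ergo} it covers convolution
kernels on $\R^d$ and the case of mixed excitation and inhibition left open in
\cite{OT}. We do not reprove the supplementary results of \cite{OT} on higher
moments, on the supremum of the $H_1$-norm along paths, or on monotone
activation functions.

The proof in \cite{OT} solves the equation twice, in $H$ and in $H_1$, by an
abstract theorem for semilinear equations. It then makes three separate
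localized It\^o computations: in $H_1$ for tightness, in $H$ for the moments of
an arbitrary invariant measure, and in $H$ for the difference of two solutions.
Our starting point is that the linear part of \eqref{eq:model} is a multiple of
the identity. A single Picard step therefore splits into one-dimensional linear
equations, and one inequality for these (Lemma \ref{lem:key}) can be summed over
coordinates with any weights. Equal weights give well-posedness and the
contraction estimate. The weights of $H_1$ give, by induction, a bound on all
Picard iterates, uniform in time, which Fatou's lemma passes to the solution.
Thus the equation is never solved in $H_1$, whose norm serves only as a lower
semicontinuous function on $H$. The same induction with equal weights makes the
laws of the solution a Cauchy family, which proves (iii) without compactness
and without estimates for unknown invariant measures.

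Several ingredients are borrowed. The nonlocal norm is from \cite{KT}, and its
use in the Krylov--Bogoliubov argument is from \cite{OT}. Bounding iterates in a
strong norm while contracting in a weak one is a familiar device in partial
differential equations, see Kato \cite{Kato}, and exponentially weighted norms
go back to Bielecki \cite{Bielecki}. Part (iii) is an instance of the classical
dissipativity method of Da Prato and Zabczyk \cite[Section 6.3]{DPZ96}; see
\cite{BB,GMMP} for recent applications to related models. Finally, we replace
the weighted maximal inequality used in \cite{OT} by an averaging argument as in
Cruz-Uribe, Moen and Rodney \cite[Lemma 4.8 and Theorem 4.9]{CMR}; see also
\cite[Proposition 2.1]{RSS}. Apart from basic functional analysis and stochastic
calculus, we quote only the two textbook facts stated at the start of Section
\ref{sec:4}.

\subsection*{Notation}
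The inner product and norm of $H$ are $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$. For $\sigma\in L_2(V,H)$, $\|\sigma\|$ is the Hilbert--Schmidt
norm, whereas $\|\cdot\|_{L(H)}$ is the operator norm. Lebesgue measure is
written $|\cdot|$. The space $\Lip_b(H)$ consists of the bounded Lipschitz
functions on $H$, and the Fortet--Mourier norm of a signed measure is
\[
\|\nu\|_{\mathrm{FM}}:=\sup\Big\{\Big|\int_H\varphi\,d\nu\Big|\;\colon\;
\|\varphi\|_\infty+\Lip(\varphi)\le1\Big\}.
\]

\subsection*{Organization of the paper}
Section \ref{sec:2} collects the assumptions and two deterministic lemmas.
Section \ref{sec:3} contains the scalar inequality and the Picard iteration.
Invariant measures are treated in Section \ref{sec:4}.

\section{Assumptions and examples}\label{sec:2}

\subsection{Assumptions for existence and uniqueness of solutions}

\begin{assumption}\label{assu:space}
The set $U$ is the closure of a non-empty open set, $f$ is Lipschitz continuous,
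and one of the following holds.
\begin{enumerate}
\item $U$ is bounded, $\rho\equiv1$, and $w\in L^2(U\times U)$.
\item $U=\R^d$, $f(0)=0$, and $w(x,y)=J(x-y)$, where $|J|\le J_0$ for a radial,
radially non-increasing $J_0\in L^1(\R^d)$. Moreover,
\[
[\rho]_{A_2}:=\sup_{Q\textup{ cube}}\frac1{|Q|^2}\int_Q\rho\int_Q\rho^{-1}<\infty.
\]
\item $\rho,\rho^{-1}\in L^1(U)$ and
$\Lambda:=\sup_{y\in U}\int_Uw(x,y)^2\rho(x)\,dx<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{assu:noise}
There is $C_B\ge0$ with $\|B(u)-B(v)\|^2\le C_B\|u-v\|^2$ for all $u,v\in H$.
\end{assumption}

\begin{lemma}\label{lem:K}
Under Assumption \ref{assu:space}, $K$ is bounded on $H$, and $G:H\to H$ is
Lipschitz continuous with constant at most $\ell:=\|K\|_{L(H)}\Lip(f)$.
\end{lemma}

\begin{proof}
With respect to the measure $\rho(y)\,dy$, the operator $K$ has the kernel
$w(x,y)/\rho(y)$. Its squared Hilbert--Schmidt norm is therefore
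\begin{equation}\label{eq:HS}
\int_U\int_Uw(x,y)^2\frac{\rho(x)}{\rho(y)}\,dx\,dy.
\end{equation}
This is finite in case (i), and at most $\Lambda\|\rho^{-1}\|_{L^1(U)}$ in case
(iii).

In case (ii), let $D$ be a ball of radius $r$ about $0$, and let $Q_y$ be the
cube of side $4r$ centered at $y$. If $y\in x+D$, then $x+D\subset Q_y$. By the
Cauchy--Schwarz inequality and Tonelli's theorem,
\begin{align*}
\big\|\one_D*|u|\big\|^2
&\le\int\rho(x)\Big(\int_{x+D}\rho^{-1}\Big)\Big(\int_{x+D}u^2\rho\Big)dx\\
&\le\int u(y)^2\rho(y)\Big(\int_{Q_y}\rho\Big)\Big(\int_{Q_y}\rho^{-1}\Big)dy
\le C^2|D|^2\|u\|^2,
\end{align*}
where $C$ depends only on $d$ and $[\rho]_{A_2}$. Each set $\{J_0>s\}$, $s>0$,
is such a ball or a null set. Since $J_0=\int_0^\infty\one_{\{J_0>s\}}\,ds$,
Minkowski's inequality gives $\|Ku\|\le C\|J_0\|_{L^1}\|u\|$.

In every case $\rho\in L^1(U)$ or $f(0)=0$, so the constant $f(0)$ lies in $H$.
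Hence $u\mapsto f\circ u$ maps $H$ to itself, with Lipschitz constant at most
$\Lip(f)$.
\end{proof}

\subsection{The nonlocal norm}

Let $\hat K:=\frac12(K+K^*)$ and $\check K:=\frac12(K-K^*)$, where $K^*$ is the
adjoint in $H$.

\begin{assumption}\label{assu:hat}
The integral \eqref{eq:HS} is finite, and for a fixed choice of sign,
$\pm\langle Ku,u\rangle\ge0$ for all $u\in H$.
\end{assumption}

Then $A:=\pm\hat K$ is compact, self-adjoint and non-negative. Let $\{e_i\}$ be
an orthonormal basis of $(\ker A)^\perp$ with $Ae_i=\lambda_ie_i$,
$\lambda_i>0$. Following \cite{KT,OT}, put
\[
\|v\|_1^2:=\sum_i\lambda_i^{-1}\langle v,e_i\rangle^2
\quad\text{if }v\perp\ker A,\qquad \|v\|_1:=\infty\quad\text{otherwise},
\]
and $H_1:=\{v\in H\colon\|v\|_1<\infty\}$. As $\lambda_i\le\|A\|_{L(H)}$,
\begin{equation}\label{eq:A}
\|Ay\|_1^2\le\|A\|_{L(H)}\|y\|^2,\qquad
\|v\|^2\le\|A\|_{L(H)}\|v\|_1^2\qquad(y\in H,\ v\in H_1).
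\end{equation}
The next definition lets us treat $\|\cdot\|$ and $\|\cdot\|_1$ together.

\begin{definition}
A \emph{gauge} is a function $\|\cdot\|_*:H\to[0,\infty]$ of the form
$\|v\|_*^2=\sum_j\langle v,h_j\rangle^2$, for a countable family $(h_j)$ in $H$.
For $\sigma\in L_2(V,H)$ and an orthonormal basis $\{v_k\}$ of $V$, we set
\[
\|\sigma\|_*^2:=\sum_k\|\sigma v_k\|_*^2=\sum_j\|\sigma^*h_j\|_V^2.
\]
\end{definition}

A gauge is lower semicontinuous, being a supremum of continuous functions. An
orthonormal basis of $H$ gives the gauge $\|\cdot\|$.

\begin{lemma}\label{lem:compact}
Under Assumption \ref{assu:hat}, $\|\cdot\|_1$ is a gauge, and the sets
$\{\|\cdot\|_1\le N\}$, $N>0$, are compact in $H$.
\end{lemma}

\begin{proof}
For $(h_j)$ take the vectors $\lambda_i^{-1/2}e_i$, together with infinitely
many copies of an orthonormal basis of $\ker A$. The set $\{\|\cdot\|_1\le N\}$
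is then closed, and it lies in the image of the ball of radius $N$ under the
compact operator $A^{1/2}$.
\end{proof}

\subsection{Assumptions for existence and uniqueness of invariant measures}

Let $A^{-1}:A(H)\to(\ker A)^\perp$ be the inverse of the restriction of $A$ to
$(\ker A)^\perp$. Observe that $\|\sigma\|_1$ is the norm of $L_2(V,H_1)$.

\begin{assumption}\label{assu:inv}
There are constants $\tilde C_B,C_0,C_{\check K}\ge0$ such that
\[
\|B(u)\|_1^2\le\tilde C_B\|u\|_1^2+C_0\quad(u\in H_1),\qquad
\|A^{-1}\check Kv\|\le C_{\check K}\|v\|\quad(v\in H),
\]
and $2\ell_1+\tilde C_B<2\alpha$, where
$\ell_1:=(1+C_{\check K})\|A\|_{L(H)}\Lip(f)$.
\end{assumption}

Assumption 4 of \cite{OT} implies this one: it has
$\Lip(f)+|f(0)|\|\rho\|_{L^1(U)}^{1/2}$ in place of $\Lip(f)$, and it also asks
that $B:H_1\to L_2(V,H_1)$ be Lipschitz continuous. The bound on
$A^{-1}\check Kv$ presupposes $\check Kv\in A(H)$. It has the same meaning in
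\cite{OT}, where it is used to place $G(u)$ in $H_1$; see also Remark
\ref{rem:examples}.

\begin{assumption}\label{assu:ergo}
The number $\kappa:=\alpha-\|K\|_{L(H)}\Lip(f)-\frac12C_B$ is positive.
\end{assumption}

We use the symbol $\kappa$ also when this assumption fails.

\begin{example}
Let $U=\R$, $\rho\equiv1$, $f=\tanh$ and $J=\one_{[-1,1]}$. Then $K$ is the
Fourier multiplier with symbol $2\sin(\omega)/\omega$, so it has norm $2$ and is
neither compact nor semidefinite. Theorem \ref{thm:main}(iii) applies to every
Lipschitz noise coefficient with $2+\frac12C_B<\alpha$.
\end{example}

\section{Existence and uniqueness of solutions}\label{sec:3}

\begin{definition}
A \emph{strong solution} of \eqref{eq:model} on $[0,T]$ is a predictable
$H$-valued process $u$ with $\int_0^T(\|u(s)\|+\|B(u(s))\|^2)\,ds<\infty$ a.s.
such that, for each $t\in[0,T]$, a.s.,
\[
u(t)=\xi+\int_0^t\big(-\alpha u(s)+G(u(s))\big)\,ds+\int_0^tB(u(s))\,dW(s).
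\]
\end{definition}

The right-hand side is a continuous version of $u$, and we always use this
version.

We begin with the linear equation. Let $\xi\in L^2(\Omega,\Fcal_0;H)$, and let
$g$ and $\sigma$ be predictable processes in $H$ and $L_2(V,H)$ with
$\E\int_0^t(\|g\|^2+\|\sigma\|^2)\,ds<\infty$ for all $t$. By the product rule,
the unique solution of $dY=(-\alpha Y+g)\,dt+\sigma\,dW$, $Y(0)=\xi$, is the
continuous adapted process
\begin{equation}\label{eq:Y}
Y(t)=e^{-\alpha t}\Big(\xi+\int_0^te^{\alpha s}g(s)\,ds
+\int_0^te^{\alpha s}\sigma(s)\,dW(s)\Big).
\end{equation}

\begin{lemma}\label{lem:key}
Let $r>0$ and $\theta:=2\alpha-r$. For every gauge and every $t\ge0$,
\[
\E\|Y(t)\|_*^2\le e^{-\theta t}\,\E\|\xi\|_*^2
+\int_0^te^{-\theta(t-s)}\,
\E\Big(\frac1r\|g(s)\|_*^2+\|\sigma(s)\|_*^2\Big)ds,
\]
where both sides are allowed to be infinite.
\end{lemma}

\begin{proof}
Fix $h\in H$ and put $y:=\langle Y,h\rangle$. The one-dimensional It\^o formula
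gives
\[
d(e^{\theta t}y^2)
=e^{\theta t}\big(-ry^2+2y\langle g,h\rangle+\|\sigma^*h\|_V^2\big)\,dt+dM
\]
for a local martingale $M$ with $M(0)=0$. Since $-ry^2+2yb\le b^2/r$ for real
$b$,
\[
0\le e^{\theta t}y(t)^2\le\langle\xi,h\rangle^2
+\int_0^te^{\theta s}\Big(\frac1r\langle g,h\rangle^2+\|\sigma^*h\|_V^2\Big)ds
+M(t).
\]
In particular, $M$ is bounded below on $[0,t]$ by an integrable random variable,
so $\E M(t)\le0$ by Fatou's lemma. Take expectations and sum over $h=h_j$.
\end{proof}

Define the \emph{Picard map} $\Phi_\xi$ by letting $\Phi_\xi X$ be the process
\eqref{eq:Y} with $g=G(X)$ and $\sigma=B(X)$.

\begin{theorem}\label{thm:well}
Let Assumptions \ref{assu:space} and \ref{assu:noise} hold, and let
$\xi\in L^2(\Omega,\Fcal_0;H)$. There is a continuous adapted process
$u(\cdot\,;\xi)$ which is the unique strong solution of \eqref{eq:model} on
every interval $[0,T]$. The iterates $X_0:=0$, $X_{n+1}:=\Phi_\xi X_n$ satisfy
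$X_n(t)\to u(t;\xi)$ a.s. for each $t$. Moreover,
\begin{equation}\label{eq:contraction}
\E\|u(t;v)-u(t;z)\|^2\le e^{-2\kappa t}\|v-z\|^2\qquad(v,z\in H,\ t\ge0).
\end{equation}
\end{theorem}

\begin{proof}
Fix $r>\ell$ and put $\theta:=2\alpha-r$, $k:=r+C_B$ and $\gamma:=r+k$. Let
$\Xcal$ be the Banach space of predictable $H$-valued processes on $[0,\infty)$,
up to modification, with
$\|X\|_{\Xcal}^2:=\sup_te^{-\gamma t}\E\|X(t)\|^2<\infty$. Lemma \ref{lem:key}
with the gauge $\|\cdot\|$ and the Lipschitz bounds for $G$ and $B$ give, for
$X,X'\in\Xcal$,
\begin{equation}\label{eq:diff}
\E\|\Phi_\xi X(t)-\Phi_{\xi'}X'(t)\|^2\le e^{-\theta t}\,\E\|\xi-\xi'\|^2
+k\int_0^te^{-\theta(t-s)}\,\E\|X(s)-X'(s)\|^2\,ds.
\end{equation}

\emph{Existence.} By It\^o's isometry, $\Phi_\xi0\in\Xcal$. Since
$\theta+\gamma=k+2\alpha$, \eqref{eq:diff} yields
\[
\|\Phi_\xi X-\Phi_\xi X'\|_{\Xcal}^2\le\frac{k}{k+2\alpha}\|X-X'\|_{\Xcal}^2.
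\]
So $\Phi_\xi$ is a strict contraction of $\Xcal$, and its fixed point
$u=\Phi_\xi u$ is a continuous strong solution. The iterates converge
geometrically in $\Xcal$, hence a.s. at each fixed time.

\emph{Uniqueness.} Let $u'$ be another strong solution on $[0,T]$, and set
$\tau_N:=T\wedge\inf\{t\colon\|u(t)-u'(t)\|\ge N\}$. Apply Lemma \ref{lem:key}
with initial value $0$ and the bounded processes
$g=\one_{[0,\tau_N]}(G(u)-G(u'))$ and $\sigma=\one_{[0,\tau_N]}(B(u)-B(u'))$.
Then $Y=u-u'$ on $[0,\tau_N]$, so the bounded function
$m(t):=\E[\one_{\{t\le\tau_N\}}\|u(t)-u'(t)\|^2]$ satisfies
$m(t)\le k\int_0^te^{-\theta(t-s)}m(s)\,ds$. By Gr\"onwall's lemma $m=0$, and
$N\to\infty$ gives $u=u'$.

\emph{Dependence on the initial datum.} Insert the fixed points $u(\cdot\,;v)$
and $u(\cdot\,;z)$ into \eqref{eq:diff} and multiply by $e^{\theta t}$.
Gr\"onwall's lemma gives $\E\|u(t;v)-u(t;z)\|^2\le e^{(k-\theta)t}\|v-z\|^2$.
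The solutions do not depend on $r$, and $k-\theta\to-2\kappa$ as
$r\downarrow\ell$.
\end{proof}

\section{Existence and uniqueness of invariant measures}\label{sec:4}

Assumptions \ref{assu:space} and \ref{assu:noise} are in force throughout this
section. Let $P_t(v,\cdot)$ be the law of $u(t;v)$, and let
$P_t\varphi(v):=\E\varphi(u(t;v))$ for bounded Borel functions $\varphi$. We use
two standard facts.
\begin{itemize}
\item The solutions of an It\^o equation in a separable Hilbert space with
time-independent, globally Lipschitz coefficients form a homogeneous Markov
family. In particular, $P_{s+t}=P_sP_t$. See \cite[Section 9.2]{DPZ14}.
\item On the Borel probability measures of a complete separable metric space,
$\|\cdot\|_{\mathrm{FM}}$ defines a complete metric for weak convergence, and
tight families are relatively compact. See
\cite[Sections 11.3 and 11.5]{Dudley}.
\end{itemize}
By \eqref{eq:contraction}, $v\mapsto u(t;v)$ is continuous in $L^2(\Omega;H)$,
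and hence in law. Thus $P_t$ preserves the bounded continuous functions. This is
the Feller property, and it completes the proof of Theorem \ref{thm:main}(i).

\begin{definition}
A Borel probability measure $\mu$ on $H$ is \emph{invariant} if
$\int P_t\varphi\,d\mu=\int\varphi\,d\mu$ for all $t\ge0$ and all bounded Borel
$\varphi$, or equivalently all $\varphi\in\Lip_b(H)$. An invariant $\mu$ is
\emph{exponentially ergodic} if there are $\delta>0$ and $c:H\to(0,\infty)$ with
\[
\Big|P_t\varphi(v)-\int\varphi\,d\mu\Big|\le c(v)e^{-\delta t}\Lip(\varphi)
\qquad(\varphi\in\Lip_b(H),\ v\in H,\ t>0).
\]
It is \emph{exponentially mixing} if, for some such $\delta$ and $c$,
$\|P_t(v,\cdot)-\mu\|_{\mathrm{FM}}\le c(v)e^{-\delta t}$ for all $v$ and $t$.
\end{definition}

Exponential ergodicity implies exponential mixing, by taking the supremum over
$\varphi$.

\subsection{A moment bound by induction}

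\begin{proposition}\label{prop:moment}
Let $\|\cdot\|_*$ be a gauge, and let $p,q,c\ge0$ satisfy $2p+q^2<2\alpha$ and
\[
\|G(z)\|_*\le p\|z\|_*+c,\qquad\|B(z)\|_*\le q\|z\|_*+c
\qquad\text{whenever }\|z\|_*<\infty.
\]
Then $\sup_{t\ge0}\E\|u(t;v)\|_*^2<\infty$ for every $v\in H$ with
$\|v\|_*<\infty$.
\end{proposition}

\begin{proof}
Choose $r>p$ with $2r+q^2<2\alpha$, so that $\theta:=2\alpha-r>r+q^2$. Since
$p^2/r<r$, there is $C\ge0$ with
\[
\frac1r\|G(z)\|_*^2+\|B(z)\|_*^2\le(r+q^2)\|z\|_*^2+C\qquad(z\in H),
\]
the case $\|z\|_*=\infty$ being trivial. Take $R\ge\|v\|_*^2$ so large that
$(r+q^2)R+C\le\theta R$.

We claim that the iterates of $\Phi_v$ satisfy $\E\|X_n(t)\|_*^2\le R$ for all
$t$. This holds for $X_0=0$. If it holds for $X_n$, then Lemma \ref{lem:key}
gives
\[
\E\|X_{n+1}(t)\|_*^2\le e^{-\theta t}R+\int_0^te^{-\theta(t-s)}\theta R\,ds=R.
\]
Now $X_n(t)\to u(t;v)$ a.s. in $H$ and $\|\cdot\|_*$ is lower semicontinuous, so
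$\E\|u(t;v)\|_*^2\le R$ by Fatou's lemma.
\end{proof}

\subsection{Existence of invariant measures}

\begin{theorem}\label{thm:existence}
Under Assumptions \ref{assu:space}--\ref{assu:inv}, the semigroup $\{P_t\}$ has
an invariant probability measure.
\end{theorem}

\begin{proof}
For $y\in H$ we have $Ky=A(\pm y+A^{-1}\check Ky)$. Hence, by \eqref{eq:A}, for
$z\in H_1$ and a constant $c$,
\[
\|G(z)\|_1\le(1+C_{\check K})\|A\|_{L(H)}^{1/2}\|f\circ z\|
\le\ell_1\|z\|_1+c.
\]
So Proposition \ref{prop:moment} applies to the gauge $\|\cdot\|_1$, with
$p=\ell_1$ and $q^2=\tilde C_B$. Fix any $v\in H_1$, and let
$R:=\sup_t\E\|u(t;v)\|_1^2<\infty$.

We conclude by the Krylov--Bogoliubov argument. The measures
$Q_T:=\frac1T\int_0^TP_s(v,\cdot)\,ds$ satisfy
$Q_T(\|\cdot\|_1>N)\le R/N^2$, so they are tight by Lemma \ref{lem:compact}.
Let $\mu$ be a weak limit along a sequence $T_n\to\infty$. For
$\varphi\in\Lip_b(H)$, the Feller and semigroup properties give
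\[
\int(P_t\varphi-\varphi)\,d\mu=\lim_{n\to\infty}\frac1{T_n}
\Big(\int_{T_n}^{T_n+t}P_s\varphi(v)\,ds-\int_0^tP_s\varphi(v)\,ds\Big)=0.
\qedhere
\]
\end{proof}

This is Theorem \ref{thm:main}(ii).

\subsection{Uniqueness of invariant measures}

\begin{theorem}\label{thm:uniqueness}
Under Assumptions \ref{assu:space}, \ref{assu:noise} and \ref{assu:ergo}, the
semigroup $\{P_t\}$ has exactly one invariant probability measure $\mu$. There
is $R>0$ such that
\begin{equation}\label{eq:rate}
\Big|P_t\varphi(v)-\int\varphi\,d\mu\Big|
\le\big(\|v\|+\sqrt R\big)e^{-\kappa t}\Lip(\varphi)
\end{equation}
for all $\varphi\in\Lip_b(H)$, $v\in H$ and $t\ge0$. In particular, $\mu$ is
exponentially ergodic and exponentially mixing.
\end{theorem}

\begin{proof}
Proposition \ref{prop:moment} applies to the gauge $\|\cdot\|$, with $p=\ell$
and $q^2=C_B$. Thus $\sup_s\E\|u(s;0)\|^2\le R$ for some $R>0$. By
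\eqref{eq:contraction}, $\Lip(P_t\varphi)\le e^{-\kappa t}\Lip(\varphi)$.
Therefore, for all $s,t\ge0$,
\[
|P_t\varphi(v)-P_{s+t}\varphi(0)|
=\big|\E\big[P_t\varphi(v)-P_t\varphi(u(s;0))\big]\big|
\le\big(\|v\|+\sqrt R\big)e^{-\kappa t}\Lip(\varphi).
\]
For $v=0$, this says that $P_t(0,\cdot)$ is Cauchy for
$\|\cdot\|_{\mathrm{FM}}$ as $t\to\infty$. Let $\mu$ be the limit. Letting
$s\to\infty$ in the same inequality gives \eqref{eq:rate}. The measure $\mu$ is
invariant, because
\[
\int P_t\varphi\,d\mu=\lim_{s\to\infty}P_{s+t}\varphi(0)=\int\varphi\,d\mu.
\]
If $\nu$ is any invariant probability measure, then
$\int\varphi\,d\nu=\int P_t\varphi\,d\nu\to\int\varphi\,d\mu$ as $t\to\infty$,
by \eqref{eq:rate} and bounded convergence. Hence $\nu=\mu$.
\end{proof}

This proves Theorem \ref{thm:main}(iii), with the same rate $\kappa$ as in
\cite[Theorem 4.11]{OT}.

\begin{remark}\label{rem:examples}
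Two examples, not needed above, clarify part (ii). Let $U=[0,1]$, $\rho\equiv1$
and $V=\R$. Let $\Pi$ be the orthogonal projection onto a plane $E\subset H$
containing the constant function $1$, and let $S$ be $\Pi$ followed by a quarter
turn in $E$.

(a) Part (ii) cannot be reduced to a contraction argument. Take $f=0$, $K=\Pi$
and $B(u)=\sqrt{2\alpha}\,Su/\max(1,\|u\|)$. Assumptions
\ref{assu:space}--\ref{assu:inv} hold with $\ell_1=\tilde C_B=0$. Solutions
starting in $E$ stay there and satisfy
$d\|u\|^2=2\alpha(\min(1,\|u\|^2)-\|u\|^2)\,dt$. The origin and the unit circle
of $E$ are thus compact invariant sets, and each carries an invariant measure.

(b) The inclusion $\check K(H)\subset A(H)$ in Assumption \ref{assu:inv} cannot
be avoided by extending $A^{-1}$ by zero to $\ker A$. Take $f\equiv1$, $K=S$ and
$B(u)=\sqrt{6\alpha}\,Su$. Then $A=0$, and with that extension all conditions
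would hold with zero constants. However, $y:=\Pi u$ satisfies
$d\|y\|^2=(4\alpha\|y\|^2+2\langle y,S1\rangle)\,dt$, so it escapes to infinity
once $\|y\|>1/(2\alpha)$. A stationary solution would have
$\|y\|\le1/(2\alpha)$ a.s. and, by the equation, $\E y=S1/\alpha$. This is
impossible, since $\|S1\|=1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Amari}
S.~Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural
fields}, Biol. Cybernet. \textbf{27} (1977), 77--87.

\bibitem{BB}
S.~Betteti and F.~Bullo, \emph{Contraction and concentration of measures with
applications to theoretical neuroscience}, arXiv:2504.05666 (2025).

\bibitem{Bielecki}
A.~Bielecki, \emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov
dans la th\'eorie des \'equations diff\'erentielles ordinaires}, Bull. Acad.
Polon. Sci. Cl. III \textbf{4} (1956), 261--264.

\bibitem{Bressloff}
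P.~C. Bressloff, \emph{Spatiotemporal dynamics of continuum neural fields},
J. Phys. A \textbf{45} (2012), 033001.

\bibitem{CMR}
D.~Cruz-Uribe, K.~Moen, and S.~Rodney, \emph{Matrix $\mathcal A_p$ weights,
degenerate Sobolev spaces, and mappings of finite distortion}, J. Geom. Anal.
\textbf{26} (2016), 2797--2830; arXiv:1505.00699.

\bibitem{DPZ96}
G.~Da Prato and J.~Zabczyk, \emph{Ergodicity for infinite dimensional systems},
Cambridge University Press, 1996.

\bibitem{DPZ14}
G.~Da Prato and J.~Zabczyk, \emph{Stochastic equations in infinite dimensions},
2nd ed., Cambridge University Press, 2014.

\bibitem{Dudley}
R.~M. Dudley, \emph{Real analysis and probability}, Cambridge University Press,
2002.

\bibitem{FI}
O.~Faugeras and J.~Inglis, \emph{Stochastic neural field equations: a rigorous
footing}, J. Math. Biol. \textbf{71} (2015), 259--300.

\bibitem{GMMP}
T.~Geb\"ack, O.~Misiats, I.~Motschan Ulander, and I.~Pettersson,
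\emph{Long-time behavior of a nonlocal and non-monotone SPDE-ODE system arising
in electrophysiology}, arXiv:2604.11260 (2026).

\bibitem{Kato}
T.~Kato, \emph{On nonlinear Schr\"odinger equations}, Ann. Inst. H. Poincar\'e
Phys. Th\'eor. \textbf{46} (1987), 113--129.

\bibitem{KR}
C.~Kuehn and M.~G. Riedler, \emph{Large deviations for nonlocal stochastic
neural fields}, J. Math. Neurosci. \textbf{4} (2014), Art.~1.

\bibitem{KT}
C.~Kuehn and J.~M. T\"olle, \emph{A gradient flow formulation for the stochastic
Amari neural field model}, J. Math. Biol. \textbf{79} (2019), 1227--1252.

\bibitem{OT}
A.-M. Otsetova and J.~M. T\"olle, \emph{Ergodicity for stochastic neural field
equations}, Appl. Math. Optim. (2026), doi:10.1007/s00245-026-10537-6;
arXiv:2505.14012.

\bibitem{RSS}
K.~S. Rim, C.~E. Shin, and Q.~Sun, \emph{Stability of localized integral
operators on weighted $L^p$ spaces}, arXiv:1107.1818 (2011).

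\end{thebibliography}

\end{document}
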